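# A Short Proof of Optimality and Completeness of the Hong–Williams Algorithm for Constrained Stochastic Shortest Path Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Constrained stochastic shortest path problems (C-SSPs) model planning under uncertainty with bounded resources. Hong and Williams gave an anytime algorithm for them and proved that, on a finite problem with a feasible deterministic policy, it finds an optimal deterministic policy from any nonnegative Lagrangian multiplier. Their proof needs the algorithm to list policies in order of Lagrangian value, which they establish by an inductive reduction to Lawler's $k$-best procedure.

In this paper, we prove the theorem without ranking policies. We fix one optimal policy and inspect the last generated subproblem that allows it. Like the original proof, ours assumes that the unconstrained subproblems are solved exactly. We also make explicit that the search inherits the incumbent of the first stage and stops if it runs out of candidates. Under the same assumptions, the argument yields the $\epsilon$-optimality of candidate pruning run without a time limit.

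*Keywords:* Constrained stochastic shortest path problem, Lagrangian relaxation, branch and bound

## 1. Introduction

A stochastic shortest path problem (SSP) asks for a policy that reaches a goal at least expected cost [1]. Often one cost is not enough: a delivery vehicle should arrive early, but it also has an energy budget. A constrained SSP (C-SSP) expresses such requirements as bounds on expected secondary costs [2]. Deterministic policies are attractive in these applications because they are predictable, but optimizing over them is NP-hard [3].

Hong and Williams [4] approach the problem in two stages. The first chooses a Lagrangian multiplier, and the second closes the duality gap by solving SSPs with restricted actions. Their main result [4, Theorem 3.1] is that the second stage is optimal and complete. The argument printed under that theorem is brief, but it presupposes that the $k$-th policy examined is the $k$-th best in Lagrangian value. Most of the work lies in that claim. Their Appendix A encodes policies by binary variables, shows by induction that the fixed actions always form a breadth-first prefix of the current policy, disposes of the variables at unreachable states, and appeals to the correctness of Lawler's procedure [5].

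Our contribution is a proof that needs neither the claim nor any of these steps. It concerns the same algorithm, with exact subproblem solutions as in [4], and covers cyclic problems, any number of constraints and any nonnegative multiplier. Fix an optimal policy, and take the last generated subproblem that allows it. If that subproblem was never expanded, the stopping test shows that the incumbent is optimal. If it was expanded, its solution behaves exactly like the optimal policy, because a disagreement would have generated a later subproblem that allows that policy.

### 1.1. Related work

Closing a Lagrangian gap by ranking solutions goes back to Handler and Zang [6] for constrained shortest paths. Hong et al. [7] applied it to acyclic stochastic problems with one constraint. The branching rule, which preserves an initial part of a solution and forbids its next decision, comes from the ranking methods of Murty [8], Yen [9] and Lawler [5]. Nielsen and Kristensen [10] rank policies of finite-horizon Markov decision processes. The usual analysis of such methods shows that the open subproblems partition the unlisted solutions, and deduces the order of the list. We borrow one observation from it: a solution belongs to the branch of its first disagreement.

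Our viewpoint is that of branch and bound, as formulated by Mitten [11] and by Nau, Kumar and Kanal [12]. Following one optimal solution to the search frontier is the idea behind the admissibility proof for A* [13]. Carlyle, Royset and Wood [14] also close a Lagrangian gap without ranking, for deterministic paths, by a different algorithm that enumerates near-shortest paths.

The algorithm of [4] serves as a subroutine in [15], where it is again explained through ranking. Schmalz and Trevizan [16] build on its first stage to compute stochastic policies. We know of no published proof of its main theorem besides the original.

In short, the theorem is due to Hong and Williams, and the proof devices are classical. What we add is a direct argument that examines a single subproblem. It does not need the subproblems to be disjoint or the examined policies to be distinct or ordered.

### 1.2. Organization

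Section 2 fixes the notation. Section 3 states the algorithm and proves the theorem. Section 4 applies the argument to candidate pruning, and Section 5 concludes. Appendix A, on which nothing else depends, recovers an iteration bound noted within the original proof.

## 2. Background

### 2.1. Constrained stochastic shortest path problem

A C-SSP consists of a finite state set $\mathcal S$, an initial state $\bar s$, a set of absorbing cost-free goals, finite action sets $\mathcal A(s)$, transition probabilities, nonnegative cost functions $C_0,\dots,C_N$, and bounds $\Delta_1,\dots,\Delta_N$.

Throughout, a *policy* $\pi$ is deterministic: it assigns an action $\pi(s)\in\mathcal A(s)$ to each non-goal state. Let $\mathcal S_\pi$ be the set of non-goal states that it reaches from $\bar s$ with positive probability, and write

$$
J_i(\pi)=\mathbb E\Big[\sum_{t\ge0}C_i(s_t,a_t)\,\Big|\,s_0=\bar s,\pi\Big],\qquad f=J_0,\qquad g_i=J_i-\Delta_i\quad(1\le i\le N).
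$$

A policy is *proper* if it reaches a goal from $\bar s$ with probability one, in which case all its costs are finite. As in [4], improper policies are assumed to have infinite primary cost and do not count as solutions. Thus a policy is *feasible* if it is proper and every $g_i(\pi)\le0$. It is *optimal* if it is feasible and attains the least value $f^*$ of $f$ among feasible policies.

Two policies are *equivalent* if they induce the same distribution of state-action trajectories from $\bar s$. Equivalent policies have the same costs, and one is feasible exactly when the other is. A trajectory of $\pi$ meets no non-goal state outside $\mathcal S_\pi$, so

$$
\sigma=\pi\text{ on }\mathcal S_\pi\quad\Longrightarrow\quad\sigma\text{ and }\pi\text{ are equivalent.}\tag{1}
$$

### 2.2. Lagrangian relaxation

Fix any $\lambda\in\mathbb R_+^N$. For a proper policy, let $L(\pi)=f(\pi)+\sum_i\lambda_i g_i(\pi)$. Then

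$$
L(\sigma)\le f(\sigma)\quad\text{for every feasible }\sigma.\tag{2}
$$

Up to an additive constant, minimizing $L$ is the unconstrained SSP with cost $C_0+\sum_i\lambda_iC_i$.

### 2.3. Restricted problems

A subproblem, or *node*, $v$ carries action sets $\mathcal A_v(s)\subseteq\mathcal A(s)$. It *allows* a policy $\sigma$ if $\sigma(s)\in\mathcal A_v(s)$ for every non-goal state $s$.

Nodes are passed to a terminating SSP solver, Solve. We call the solver *exact* if it fails only on nodes that allow no proper policy, and otherwise returns a proper policy $\pi_v$, with its costs, such that

$$
\pi_v(s)\in\mathcal A_v(s)\ \text{ for }s\in\mathcal S_{\pi_v},\qquad L(\pi_v)\le L(\sigma)\ \text{ for every proper }\sigma\text{ allowed by }v.\tag{3}
$$

Nothing is asked of $\pi_v$ outside $\mathcal S_{\pi_v}$, so the partial policies returned by heuristic search may be completed arbitrarily. Hong and Williams implement Solve by a weighted version of LAO* [17]. Their proof treats its output as exact, and so does ours.

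## 3. Optimality and Completeness of the Anytime Algorithm

We first describe the input of the second stage, then restate that stage in terms of nodes, and finally prove the theorem.

### 3.1. Overview of the algorithm

The first stage supplies a multiplier $\lambda\ge0$, a proper policy $\pi^d$ minimizing $L$, an incumbent $\pi^{\rm inc}$ and an upper bound UB. It tests every policy it computes as a possible incumbent [4, Algorithms 7 and 8]. Its output therefore satisfies the following condition, which is all that we use about the incumbent.

**(I)** Either $\pi^{\rm inc}$ is feasible and $\mathrm{UB}=f(\pi^{\rm inc})$, or there is no incumbent and $\mathrm{UB}=\infty$. If $\pi^d$ is feasible, then $\mathrm{UB}\le f(\pi^d)$.

The second stage starts from the unrestricted problem. It repeatedly expands the current node and moves to the waiting node with the least Lagrangian value.

### 3.2. Stage 2: Closing the duality gap

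To *expand* a node $v$, list $\mathcal S_{\pi_v}$ in breadth-first order from $\bar s$ under $\pi_v$. For each listed state $s$, form the child $v[s]$ with action sets

$$
\mathcal A_{v[s]}(t)=
\begin{cases}
\{\pi_v(t)\}&\text{if }t\text{ is listed before }s,\\
\mathcal A_v(s)\setminus\{\pi_v(s)\}&\text{if }t=s,\\
\mathcal A_v(t)&\text{otherwise.}
\end{cases}\tag{4}
$$

**Algorithm 1: Closing-Gap** (Algorithms 9 and 10 of [4])

```
Input: C-SSP, multiplier λ, policy π^d, incumbent π^inc, upper bound UB
1  v ← root node, with A_v = A and π_v = π^d;  Γ ← ∅
2  repeat
3      for each child v[s] of v do
4          if Solve(v[s]) succeeds then add v[s] to Γ
5      if Γ = ∅ then return π^inc, UB
6      remove from Γ a node v with least L(π_v);  LB ← L(π_v)
7      if π_v is feasible and f(π_v) < UB then π^inc ← π_v, UB ← f(π_v)
8  until LB ≥ UB
9  return π^inc, UB
```

Algorithm 10 of [4] stores a node as sets of fixed and blocked state-action pairs. Its candidate for $s$ inherits the parent's pairs, fixes $\pi_v$ at the earlier states, and blocks $\pi_v(s)$. The resulting action sets are those of Eq. (4). That algorithm skips $s$ if its action is already fixed. In that case $\mathcal A_v(s)=\{\pi_v(s)\}$, so $v[s]$ allows no policy, and we count the skip as a failure of Solve.

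Line 5 covers a case that the original pseudocode leaves undefined. For example, take one non-goal state with two actions leading directly to the goal, with costs $(C_0,C_1)=(1,3)$ and $(3,1)$, and let $\Delta_1=2$. At the dual optimum $\lambda=1$, both policies have $L=2$, whereas $f^*=3$. The candidates run out before $\mathrm{LB}\ge\mathrm{UB}$ holds. Line 5 amounts to giving an empty queue the minimum $+\infty$.

**Theorem 3.1** (Hong and Williams). *Consider a C-SSP with a feasible policy and any $\lambda\in\mathbb R_+^N$. Suppose that $\pi^d$ minimizes $L$, that the input satisfies (I), and that Solve is exact. Then Algorithm 1 stops after finitely many iterations and returns an optimal policy.*

*Proof.* Call a node *generated* if it is the root or is added to $\Gamma$. By Eqs. (3) and (4), the number $\sum_s|\mathcal A_v(s)|$ strictly decreases from parent to child, and a node has at most $|\mathcal S|$ children. The generated nodes therefore form a finite tree. Each iteration expands a new one, so the algorithm stops.

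Let $\sigma$ be an optimal policy. The root allows $\sigma$, so there is a last generated node $v$ that allows $\sigma$.

*Case 1: $v$ was not expanded.* An exit at line 5 leaves no generated node unexpanded. Hence the run ended by the test in line 8, and $v$ was among the nodes compared in the final execution of line 6. By Eqs. (3) and (2),

$$
\mathrm{UB}\le\mathrm{LB}\le L(\pi_v)\le L(\sigma)\le f(\sigma).\tag{5}
$$

*Case 2: $v$ was expanded.* Suppose $\sigma$ and $\pi_v$ differ on $\mathcal S_{\pi_v}$, and let $s$ be the first listed state where they do. By Eq. (4), $v[s]$ allows $\sigma$. Solve then succeeds on $v[s]$, which is generated after $v$, contrary to the choice of $v$. So the two policies agree on $\mathcal S_{\pi_v}$, and by Eq. (1), $\pi_v$ is feasible with $f(\pi_v)=f(\sigma)$. Line 7, or (I) if $v$ is the root, ensured $\mathrm{UB}\le f(\sigma)$ before $v$ was expanded, and UB never increases.

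In both cases $\mathrm{UB}\le f^*$. A finite UB is always the cost of a feasible incumbent, so the returned policy is optimal. ∎

Note that the proof works for any order of the states in Eq. (4). It also applies where the ranking claim can fail. Suppose Solve evaluates its policies exactly but only guarantees $L(\pi_v)\le L(\sigma)+\delta$ in Eq. (3), for some $\delta\ge0$. Policies may then be examined out of order. Only Eq. (5) changes, and the returned policy is feasible with cost at most $f^*+\delta$.

## 4. Approximation: Candidate Pruning

Hong and Williams also give a variant that generates fewer children [4, Algorithms 11 and 12]. Before expanding $v$, it chooses a set $P_v\subseteq\mathcal S_{\pi_v}$ and omits these states from the list used in Eq. (4). It drops the test in line 8 and runs while time remains.

The *potential* $\phi_i(v)$ is the expected $i$-th cost that $\pi_v$ incurs from its first entry into $P_v$ onward. Equivalently, it is the cost saved by turning the states of $P_v$ into goals. Given $\epsilon>0$, the set $P_v$ is grown from the empty set, stopping before the following condition would fail:

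$$
\begin{cases}
\phi_0(v)<\epsilon&\text{if }\pi_v\text{ is feasible},\\
\phi_i(v)<g_i(\pi_v)\ \text{ for some }i\ge1&\text{otherwise.}
\end{cases}\tag{6}
$$

Their guarantee for this variant [4, Theorem 4.1] follows from the same choice of node.

**Theorem 4.1** (Hong and Williams). *Under the assumptions of Theorem 3.1, suppose every pruned set satisfies Eq. (6) and there is no time limit. Then the pruned search stops at line 5 and returns a feasible policy of cost less than $f^*+\epsilon$.*

*Proof.* The tree is finite as before, and now every generated node is expanded. Let $\sigma$ be optimal, and let $v$ be the last generated node that allows it. As in Case 2, $\sigma$ agrees with $\pi_v$ on the listed states $\mathcal S_{\pi_v}\setminus P_v$. The two policies thus behave identically until they enter $P_v$. Since costs are nonnegative,

$$
J_i(\sigma)\ge J_i(\pi_v)-\phi_i(v)\qquad(0\le i\le N).
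$$

If $\pi_v$ were infeasible, Eq. (6) would give $g_i(\sigma)>0$ for some $i$. Hence $\pi_v$ is feasible, and $\mathrm{UB}\le f(\pi_v)\le f(\sigma)+\phi_0(v)<f^*+\epsilon$. ∎

## 5. Conclusion

With an exact SSP solver, the correctness of the Hong–Williams algorithm comes from two properties of its branching rule. A child has fewer actions than its parent, which gives termination. An allowed policy that departs from the parent's solution on its reachable states is allowed by a child, which gives optimality. Ranking the policies is not needed for either conclusion, or for the guarantee on candidate pruning. Like the original analysis, ours does not address numerical error in evaluating the constraints.

## Appendix A. Number of iterations

The proof in [4] also observes that an optimal policy $\sigma$ is obtained within $K$ iterations, where $K$ counts the policies with Lagrangian value at most $L(\sigma)$. This bound is not part of the theorem's statement, but it can be recovered as follows. Only here is the breadth-first order used.

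**Proposition A.1.** *Under the assumptions of Theorem 3.1, let $\sigma$ be optimal, and let $K$ be the number of equivalence classes of proper policies $\pi$ with $L(\pi)\le L(\sigma)$. Then the incumbent of Algorithm 1 is optimal after fewer than $K$ iterations.*

*Proof.* We first show that distinct generated nodes have inequivalent policies. Let $w$ be a generated node in the subtree rooted at $u[s]$. Action sets shrink along the tree, so $\pi_w$ obeys the restrictions of $u[s]$ at every state it reaches. The list for $u$ begins with $\bar s$, and each later state is a successor under $\pi_u$ of an earlier one. By induction along the list, $\pi_w$ reaches every listed state up to and including $s$, agrees with $\pi_u$ before $s$, and differs from it at $s$. Hence $\pi_w$ is equivalent neither to $\pi_u$ nor to a policy in the subtree of another child of $u$. Applying this at the lowest common ancestor of two nodes proves the claim.

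Now suppose an iteration begins without an optimal incumbent. After lines 3–4, take the last node generated so far that allows $\sigma$. By Case 2 of Theorem 3.1 it has not been expanded, so it lies in $\Gamma$. By Eq. (3), line 6 therefore selects a policy with $L\le L(\sigma)$.

The algorithm does not stop without an optimal incumbent. If it had none after $K-1$ iterations, the root and the first $K$ selections would give $K+1$ inequivalent proper policies with $L\le L(\sigma)$, a contradiction. ∎
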